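\documentclass[runningheads]{llncs}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dBP}{\delta^{\mathrm{BP}}}

\begin{document}
\title{Random Projections with Best Recovery Confidence: Basis Pursuit without the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Basis Pursuit without the Logarithm}
\institute{}
\maketitle

\begin{abstract}
Basis pursuit recovers an $s$-sparse vector in $\R^m$ from a Gaussian or random orthogonal projection once the embedding dimension exceeds about $2s\ln(m/s)$. This Donoho--Tanner threshold is shared by a wide range of matrix ensembles. Is it the best that a data-oblivious projection can do?

We show that the logarithm is unnecessary. There is a random matrix with $O(s)$ rows, whatever the value of $m$, from which ordinary $\ell_1$ minimisation recovers any fixed signed $s$-sparse vector with high probability. With $n\geqslant Cs$ rows, the best failure probability valid for all $m$ is $s^{-\Theta(n/s)}$. We determine the optimal embedding dimension up to a universal factor for every data dimension, sparsity and confidence. For stable recovery with a small null space margin $\gamma$ we find the sharp asymptotics $2s\ln(m/s)/\ln(1/\gamma)$.

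As a consequence, there are centrally symmetric $n$-dimensional polytopes with arbitrarily many vertices in which almost every set of $cn$ vertices spans a face.
\end{abstract}

\section{Introduction}

\subsection{Background}

Random projections are used to preserve distances and to compress sparse data. For the first task, Skorski~\cite{Sk} asked which distribution of $n\times m$ matrices has the smallest failure probability on a worst-case input. He proved that a rescaled random orthogonal projection is exactly optimal.

This paper asks the same question for the second task. The standard decoder is \emph{basis pursuit}~\cite{CT}: given $Ax$, solve
\begin{align}\label{eq:bp}
\min\{\|z\|_1 : Az=Ax\}.
\end{align}
We say that $A$ \emph{recovers} $x$ if $x$ is the unique minimiser. When $s$ and $m/s$ are large, a random orthogonal or Gaussian projection recovers a vector with $s$ non-zero entries if $n$ is slightly above $2s\ln(m/s)$, and fails if $n$ is slightly below~\cite{DT09,ALMT}. Other decoders need only $2s$ measurements~\cite[Ch.~2]{FR}, so the logarithm is commonly seen as the price of the convex relaxation.

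We show that it comes from the choice of the matrix. The optimality proof in~\cite{Sk} uses a rotation-invariant input, which reduces a matrix to its singular values. Sparse inputs have no such invariance, and suitably correlated columns beat the orthogonal projection by an unbounded factor.

\subsection{Related Work}

The Donoho--Tanner transition has been proved for large classes of matrices with independent entries~\cite{BLM} and observed for many deterministic ones~\cite{Mon}. If one matrix must recover \emph{all} $s$-sparse vectors, then order $s\ln(m/s)$ rows are necessary~\cite{LN,FPRU}. The logarithm is known to disappear when the problem is changed. For non-negative data, cyclic polytopes give $2s+1$ rows~\cite{DT05}. Spatially coupled matrices reach the information-theoretic limit with a Bayesian message-passing decoder~\cite{DJM}. For arbitrary decoders, Price and Woodruff~\cite{PW} showed that an $\ell_2$ approximation factor $\kappa$ takes about $s\ln(m/s)/\ln\kappa$ rows.

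The closest earlier work is in polytope theory, since recovered sign patterns correspond to faces of the image of the $\ell_1$ ball. Barvinok and Novik~\cite{BN} studied the largest number of faces of a centrally symmetric polytope with many vertices. In our terms, they bounded the failure probability below by $2^{-n}$ as $m\to\infty$. Barvinok, Lee and Novik~\cite{BLN} attained failure probability $s^2\,2^{-3n/(20s^22^s)}$ by replacing the vertices of a neighbourly polytope with small clusters. Applied to the polytopes of~\cite{LN}, their device gives $O(s\ln(s/\delta))$ rows for failure probability $\delta$. This is independent of $m$, but does not improve the Gaussian order when $m$ is polynomial in $s$.

\section{Results}

\subsection{Main Results: Characterising Best Recovery Confidence}

The recovery analogue of the min-max program in~\cite{Sk} is
\begin{align}\label{eq:minmax}
\dBP(m,n,s)=\inf_{\mathcal A}\ \sup_{\|x\|_0\leqslant s}\ \PP_{A\sim\mathcal A}[A\text{ does not recover }x],
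\end{align}
where $\mathcal A$ ranges over all distributions on $\R^{n\times m}$. Throughout, $m\geqslant 2s$ and $L=\ln(m/s)$.

\begin{theorem}[Best Dimension-Free Confidence]\label{thm:main}
There are universal constants $c,C>0$ such that, for all $s\geqslant2$ and $n\geqslant Cs$,
\begin{align}
s^{-n/(s-1)}\ \leqslant\ \sup_m\dBP(m,n,s)\ \leqslant\ s^{-cn/s}.
\end{align}
When $s\to\infty$ and $n/s\to\infty$, one can take $c=\frac14-o(1)$.
\end{theorem}

In particular, $O(s)$ rows give failure probability $s^{-100}$ in every data dimension. The next theorem covers finite $m$ and every confidence level.

\begin{theorem}[Optimal Embedding Dimension]\label{thm:all}
Let $s\geqslant2$, $0<\delta\leqslant\frac12$ and $\lambda=\ln\min\{m/s,1/\delta\}$. Up to universal constant factors, the least $n$ with $\dBP(m,n,s)\leqslant\delta$ equals
\begin{align}\label{eq:all}
s+\frac{s\lambda}{\ln\big(2+s\lambda/\ln(1/\delta)\big)}.
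\end{align}
\end{theorem}

Table~\ref{tab} compares this with earlier bounds.

\begin{table}
\centering
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}l}
\toprule
Source & Rows sufficient & Rows necessary & Restriction\\
\midrule
\cite{DT09,ALMT} & \multicolumn{2}{c}{$(2+o(1))\,s\ln(m/s)$} & Gaussian $A$\\
\cite{CT,LN,FPRU} & \multicolumn{2}{c}{$\Theta(s\ln(m/s))$} & $\delta=0$\\
\cite{BN} & & $\log_2(1/\delta)$ & $m\to\infty$\\
\cite{BLN} with \cite{LN} & $O(s\ln(s/\delta))$ & & \\
\midrule
\textbf{this work} & \multicolumn{2}{c}{$\Theta(s+s\log_s(1/\delta))$} & $\delta\geqslant s/m$\\
\textbf{this work} & \multicolumn{2}{c}{order of \eqref{eq:all}} & none\\
\bottomrule
\end{tabular}
\medskip
\caption{Embedding dimension for basis pursuit with failure probability $\delta$.}\label{tab}
\end{table}

For data that are only nearly sparse, the standard guarantee is the stable null space property~\cite[Ch.~4]{FR}. We say that $A$ has \emph{margin} $\gamma\in(0,1)$ on a set $S$ of coordinates if
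\begin{align}\label{eq:margin}
\|h_S\|_1\leqslant(1-\gamma)\|h_{S^c}\|_1\qquad\text{for all }h\in\ker A.
\end{align}
If $x+h$ solves \eqref{eq:bp}, then $\|h_{S^c}\|_1-\|h_S\|_1\leqslant2\|x_{S^c}\|_1$ by the triangle inequality. So \eqref{eq:margin} gives the error bound $\|h\|_1\leqslant\frac4\gamma\|x_{S^c}\|_1$. In particular, every $x$ supported in $S$ is recovered.

\begin{theorem}[Sharp Price of Stability]\label{thm:stable}
Let $n^*$ be the least $n$ for which some random $n\times m$ matrix has margin $\gamma$ on each fixed set of size $s$ with probability at least $\frac12$. If $\gamma\to0$ and $\ln(m/s)/\ln(1/\gamma)\to\infty$, then, uniformly in $s\geqslant1$,
\begin{align}
n^*=(2+o(1))\,\frac{s\ln(m/s)}{\ln(1/\gamma)}.
\end{align}
The upper bound holds with success probability tending to $1$.
\end{theorem}

Thus the optimal design keeps the Donoho--Tanner formula, including its constant, and changes the base of the logarithm from $\mathrm e$ to $1/\gamma$.

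\subsubsection{The Sampler}
All three upper bounds come from one construction. Fix an accuracy $\eta\in(0,\frac1{10}]$, and then fix $\theta=\theta(\eta)\in(0,\frac1{10}]$ so small that
\begin{align}\label{eq:theta}
800\,\theta^{\eta}\sqrt{\ln(1/\theta)}\leqslant\eta .
\end{align}
For a positive integer $D$, put
\[
\tau=\theta^{2+\eta},\qquad q=\lceil\theta^{-(1-\eta)D}\rceil,\qquad b=\lceil \mathrm e^{\eta^2D/200}\rceil,\qquad H=\lceil L/\ln q\rceil .
\]
Choose a set $V$ of $q$ points in the ball of radius $\frac12$ about the origin of $\R^D$, at mutual distances at least $3\theta$. This is possible because a maximal such set has at least $(6\theta)^{-D}$ points, by comparing volumes.

\begin{enumerate}
\item \emph{Forest.} The nodes of level $k=0,\dots,H$ are the elements of $\{1,\dots,sb\}\times V^k$. A leaf $t=(\beta,w_1,\dots,w_H)$ has root $\beta$, ancestors $t|k=(\beta,w_1,\dots,w_k)$, and local coordinates
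\[
u_k(t)=\sum_{i>k}\theta^{\,i-k-1}w_i\in\R^D .
\]
\item \emph{Lifting.} A coefficient vector $y$ consists of a scalar $\bar y_\beta$ for each root and a block $y_v\in\R^{D+2}$ for each node. We identify a block with the polynomial $y_v(u)=y_{v,0}+\langle y_{v,1},u\rangle+y_{v,2}\|u\|_2^2$. The matrix $\Phi$ has one column for each leaf, defined by
\begin{align}\label{eq:lift}
\langle\Phi e_t,y\rangle=F_y(t):=\bar y_\beta+\sum_{k=0}^H\tau^{k+1}\,y_{t|k}(u_k(t)).
\end{align}
\item \emph{Placement.} Assign the $m$ coordinates to distinct, uniformly random leaves; there are $sbq^H\geqslant m$ leaves. Let $\Pi$ be the matrix of this injection.
\item \emph{Projection.} Return $A=G\Phi\Pi$, where $G$ has $n$ rows of independent standard Gaussian entries and is independent of $\Pi$.
\end{enumerate}

\begin{remark}[Construction]
Only the kernel of $G$ matters, so $G$ may be replaced by the orthogonal projection of~\cite{Sk}. The whole gain comes from the lifting. For constant $D$, each column of $\Phi$ has $O(\ln m)$ non-zero entries, and $A$ is formed in $O(mn\ln m)$ operations.
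\end{remark}

\begin{remark}[Limitations]
The universal constants in our proofs are large, and we make no claim about moderate problem sizes. With $O(s)$ rows the margin is only a small power of $s/m$. Theorem~\ref{thm:count} below shows that this holds for every matrix.
\end{remark}

\subsection{Techniques of Independent Interest}

\subsubsection{Multiscale Lifting}
Recovery is certified by a function in the row space that equals $\pm1$ on the support and is smaller in modulus elsewhere. With independent columns, each peak must beat $m/s$ independent competitors, which costs $2\ln(m/s)$ rows. A quadratic peak in $\R^D$ beats any number of competitors for about $D$ rows, but two support points of opposite signs may then land close together.

The weights in \eqref{eq:lift} handle both effects. Since $\tau\ll\theta^2$, the noise from all finer levels together cannot disturb a quadratic peak. Since $q\gg\tau^{-2}$, collisions at level $k$ are rare enough to pay for a new peak at the next level.

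\begin{theorem}\label{thm:lift}
For each $\eta\in(0,\frac1{10}]$ there are $c,C,D_0>0$ with the following property. Let $s\geqslant1$, $D\geqslant D_0$ and $n\geqslant(1+13\eta)sD$. On each fixed set of size $s$, the sampled matrix has margin $c\,(s/m)^{(2+4\eta)/D}$ with probability at least $1-\mathrm e^{-DE}$, where
\[
E=\max\Big\{c\big(1+s\,(s/m)^{5/D}\big),\ \big(\tfrac14-\eta\big)\ln s-C\Big\}.
\]
\end{theorem}

Certificates with quadratic peaks are familiar from super-resolution~\cite{CFG}, where the support is assumed to be separated. We analyse the Gaussian stage by the standard width method~\cite{Gor,CRPW}.

\subsubsection{Cancellation in Normed Spaces}
The lower bounds on the failure probability rest on the following inequality. Its proof combines the volume argument of Danzer and Gr\"unbaum~\cite{DG}, used for edges in~\cite{BN}, with the counting idea behind the space lower bound for Bloom filters~\cite{Car}.

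\begin{theorem}\label{thm:cancel}
Let $\mu$ be a probability measure on the unit ball of a normed space of dimension at most $n$. Let the joint law of $X_1,\dots,X_r$ be at most $\Gamma\mu^{\otimes r}$, and let $X\sim\mu$ be independent of them. Then, for every $\alpha>0$,
\[
\PP\big[\|X_1+\dots+X_r-X\|<r-1+2\alpha\big]\geqslant\Gamma^{-1/r}(1+r/\alpha)^{-n/r}.
\]
\end{theorem}

\subsubsection{Counting Faces with a Margin}
A direct volume argument loses the factor $2$ in Theorem~\ref{thm:stable}. We gain it by packing the sums of boundary points and their normals. This idea goes back to Minty~\cite{Min} and Dudley~\cite{Dud}; see~\cite{AFM} for coverings of general convex bodies with the same exponent.

\begin{theorem}\label{thm:count}
There is a universal constant $C_0$ such that, if an $n\times m$ matrix has margin $\gamma$ on at least half of the sets of size $s$, then for every $\eta\in(0,1)$,
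\[
\frac n2\ln\frac{C_0}{\eta\gamma}\geqslant(1-\eta)\,s\ln\frac ms-s\ln4 .
\]
\end{theorem}

\subsection{Applications}

\subsubsection{Phase Transition for Designed Matrices}
For Gaussian matrices, the recoverable fraction $s/n$ tends to zero with the undersampling ratio $n/m$~\cite{DT09}. By Theorem~\ref{thm:main}, for our matrices it stays above a universal constant.

\subsubsection{Decoding by Linear Programming}
Use $\ker A$ as a real error-correcting code and decode to the nearest codeword in $\ell_1$, as in~\cite{CT}. Decoding succeeds exactly when $A$ recovers the error vector. Hence redundancy $O(s)$ corrects $s$ errors chosen independently of the code, with high probability and at every block length.

\subsubsection{Face Numbers of Centrally Symmetric Polytopes}
For the problem of~\cite{BN,BLN}, we determine the least possible proportion of non-faces up to a constant in the exponent.

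\begin{corollary}\label{cor:poly}
Let $f(n,N,s)$ be the largest number of $(s-1)$-dimensional faces of a centrally symmetric $n$-dimensional polytope with $N$ vertices. There are universal $c,C>0$ such that, for $s\geqslant2$, $n\geqslant Cs$ and every even $N\geqslant2n$,
\[
\big(1-s^{-cn/s}\big)\,2^s\binom{N/2}{s}\ \leqslant\ f(n,N,s)\ \leqslant\ \big(1-s^{-n/(s-1)}\big)\frac{N^s}{s!}.
\]
\end{corollary}

Both $2^s\binom{N/2}s$ and $N^s/s!$ are asymptotic to $\binom Ns$ as $N\to\infty$.

\section{Proofs}

We use two published results.

\emph{Gordon's theorem} (\cite{Gor}; see~\cite[Thm.~9.21]{FR}). Let $\mathcal T$ be a closed subset of a Euclidean unit sphere, with width $w=\EE\sup_{x\in\mathcal T}\langle g,x\rangle$ for a standard Gaussian vector $g$. If $a>0$ and $\sqrt{n-1}\geqslant w+a$, then the kernel of a standard Gaussian matrix with $n$ rows meets $\mathcal T$ with probability at most $\mathrm e^{-a^2/2}$.

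\emph{Milman's ellipsoid theorem} (\cite{Mil}; see~\cite[Ch.~7]{Pis}). There is a universal $C_1$ such that every symmetric convex body in $\R^n$ has an invertible linear image $Q$ for which $Q$ and its polar $Q^\circ$ are each covered by $C_1^n$ Euclidean unit balls.

We also use a standard duality. Suppose that $A$ has margin $\gamma$ on $S$. Then for all signs $(\varepsilon_i)_{i\in S}$ there is $f\in\R^n$ with
\begin{align}\label{eq:cert}
\langle f,Ae_i\rangle=\varepsilon_i\quad(i\in S),\qquad|\langle f,Ae_i\rangle|\leqslant1-\gamma\quad(i\notin S).
\end{align}
Indeed, by \eqref{eq:margin} the functional $h_{S^c}\mapsto-\sum_{i\in S}\varepsilon_ih_i$, for $h\in\ker A$, is well defined and has norm at most $1-\gamma$ on a subspace of $\ell_1(S^c)$. A Hahn--Banach extension, together with $\varepsilon$, forms a vector orthogonal to $\ker A$, which therefore equals $A^Tf$ for some $f$.

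\subsection{Proof of Theorem~\ref{thm:main}}

For the upper bound, apply Theorem~\ref{thm:lift} with $D=\lfloor n/((1+13\eta)s)\rfloor$. Taking $\eta=\frac1{10}$ gives
\begin{align}\label{eq:Elog}
E\geqslant\max\{c,\tfrac3{20}\ln s-C\}\geqslant c'\ln s
\end{align}
for a universal $c'>0$, which proves the bound. When $s$ and $n/s$ tend to infinity, every fixed $\eta$ gives $DE\geqslant\big(\frac{1/4-\eta}{1+13\eta}-o(1)\big)\frac ns\ln s$. Letting $\eta\to0$ gives the constant $\frac14$.

For the lower bound, fix $A$ and equip its range with the norm
\[
\|y\|_A=\min\{\|z\|_1:Az=y\}.
\]
Draw $x_1,\dots,x_s$ independently and uniformly from $\{\pm e_1,\dots,\pm e_m\}$, and put $x=x_1+\dots+x_{s-1}-x_s$. Theorem~\ref{thm:cancel} with $r=s-1$ and $\alpha=\Gamma=1$ shows that $\|Ax\|_A<s$ with probability at least $s^{-n/(s-1)}$. Moreover $\|x\|_1=s$ unless an index is repeated, which has probability at most $s^2/m$. So $A$ fails on $x$ with probability at least $s^{-n/(s-1)}-s^2/m$. Averaging over $A\sim\mathcal A$ gives the same bound for some fixed input. Now let $m\to\infty$.\qed

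\subsection{Proof of Theorem~\ref{thm:all}}

Write $\ell=\ln(1/\delta)$ and $\rho=s\lambda/\ell$, so that $\lambda=\min\{L,\ell\}$.

\emph{Upper bound.} Apply Theorem~\ref{thm:lift} with $\eta=\frac1{10}$ and
\[
D=\big\lceil C'\big(1+\lambda/\ln(2+\rho)\big)\big\rceil,
\]
where $C'\geqslant\max\{10,D_0\}$ is a sufficiently large constant. If $\ell\leqslant L$, then $\lambda=\ell$ and $\rho=s$, so \eqref{eq:Elog} gives $DE\geqslant\ell$.

If $\ell>L$, then $\lambda=L$ and $(s/m)^{5/D}\geqslant(2+\rho)^{-1/2}$. Since $\ln y\leqslant\sqrt y$, we get
\[
DE\geqslant\frac{cC'sL}{2+\rho}.
\]
For $\rho\geqslant1$ this is at least $cC'\ell/3\geqslant\ell$. For $\rho<1$ it exceeds $3sL\geqslant\ln\binom ms$. In the last case a union bound yields one matrix that works on every support, so $\dBP=0$.

\emph{Lower bound.} Assume $\dBP(m,n,s)\leqslant\delta$. Then $n\geqslant s$: otherwise every set of $s$ coordinates supports a non-zero kernel vector, and no vector with exactly that support is a unique minimiser. This settles the case $\lambda<10$, so let $\lambda\geqslant10$. Put
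\[
j=\min\{\lfloor\ell/\lambda\rfloor,\lfloor s/2\rfloor\},\qquad r=\lfloor s/j\rfloor-1 .
\]
Then $j,r\geqslant1$, $j\lambda\leqslant\ell$ and $rj\geqslant s/3$. Since $j\geqslant\frac13\min\{\ell/\lambda,s\}$, we also have
\[
1+2r\leqslant2s/j\leqslant6\max\{\rho,1\}\leqslant(2+\rho)^4.
\]

Let each of $x_1,\dots,x_{r+1}$ be the average of $j$ uniform signed basis vectors, all drawn independently. Condition the first $rj$ draws to have distinct indices. This event has probability at least $2^{-rj}$, because $rj\leqslant m/2$. The vector $x=x_1+\dots+x_r-x_{r+1}$ is $s$-sparse. For any fixed $A$, Theorem~\ref{thm:cancel} with $\alpha=\frac12$ and $\Gamma=2^{rj}$ gives
\[
\PP[\|Ax\|_A<r]\geqslant2^{-j}(1+2r)^{-n/r}.
\]
We have $\|x\|_1\geqslant r$ unless more than half of the last $j$ draws repeat an earlier index. That has probability at most $2^j(s/m)^{j/2}$. Averaging over $A$, we obtain
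\[
2^{-j}(1+2r)^{-n/r}\leqslant\delta+2^j\mathrm e^{-jL/2}\leqslant2^{j+1}\mathrm e^{-j\lambda/2}.
\]
Hence $4n\ln(2+\rho)\geqslant rj(\lambda/2-\ln8)\geqslant s\lambda/12$. Together with $n\geqslant s$, this is the claim.\qed

\subsection{Proof of Theorem~\ref{thm:stable}}

Fix $\eta\in(0,\frac1{10}]$ and take $D=\lceil(2+5\eta)L/\ln(1/\gamma)\rceil$, which tends to infinity. With $\lceil(1+13\eta)sD\rceil$ rows, Theorem~\ref{thm:lift} gives margin at least $c\gamma^{(2+4\eta)/(2+5\eta)}$ with probability tending to $1$. This margin eventually exceeds $\gamma$.

Conversely, by averaging, some matrix with $n^*$ rows has margin $\gamma$ on at least half of all supports. Since $\gamma\to0$ and $L\to\infty$, Theorem~\ref{thm:count} gives $n^*\geqslant(2-2\eta-o(1))\,sL/\ln(1/\gamma)$. Let $\eta\to0$ in both bounds.\qed

\subsection{Proof of Theorem~\ref{thm:lift}}

Constants in this proof depend only on $\eta$, and $D$ is large in terms of $\eta$. Put
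\[
\Lambda=\eta\sqrt D,\qquad R=4\sqrt{D\ln(1/\theta)},\qquad\omega=2\tau/\theta^2,\qquad\gamma=\tfrac12\tau^{H+1}.
\]
By \eqref{eq:theta}, we have $\omega\leqslant\frac12$ and $\omega R\leqslant\Lambda/100$. Since $H\leqslant1+L/\ln q$ and $\frac{2+\eta}{1-\eta}\leqslant2+4\eta$, we have $\gamma\geqslant\frac12\tau^2(s/m)^{(2+4\eta)/D}$.

Let $T$ be the set of leaves assigned to the given support. It suffices to show that $G\Phi$ has margin $\gamma$ on $T$, because deleting columns outside $T$ preserves the margin. For $t\in T$, let $d(t)$ be the least $k$ such that $t$ is the only element of $T$ below $t|k$. A leaf counts as lying below itself, so $d(t)\leqslant H$. Define the \emph{crowding} of $T$ as
\[
W=\sum_{t\in T:\ d(t)\geqslant1}\tau^{-2d(t)-2}.
\]
In Steps 1--3 the set $T$ is fixed, and we turn a standard Gaussian coefficient vector $g$ into a certificate by a small modification. Step 4 shows that $W$ is usually small.

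We first record the geometry of the leaves. We have $u_k(t)=w_{k+1}+\theta u_{k+1}(t)$ for $k<H$, and $\|u_k(t)\|_2\leqslant1$. If distinct leaves $t,t'$ have their deepest common ancestor at level $k_0$, it follows that
\begin{align}\label{eq:geometry}
\begin{split}
\|u_{k_0}(t')-u_{k_0}(t)\|_2&\geqslant3\theta-2\theta=\theta,\\
u_k(t')-u_k(t)&=\theta^{k_0-k}\big(u_{k_0}(t')-u_{k_0}(t)\big)\qquad(k\leqslant k_0).
\end{split}
\end{align}
On the unit ball, every block satisfies $|y_v(u)|\leqslant2\|y_v\|_2$ and $\|\nabla y_v(u)\|_2\leqslant3\|y_v\|_2$.

\subsubsection{Step 1: Trimming}
Obtain $z$ from $g$ by setting to zero:
\begin{itemize}
\item every root scalar of modulus greater than $\Lambda/4$;
\item every block of level $k$ with norm greater than $2^kR$;
\item for each $t\in T$, the scalar at its root and the blocks at $t|0,\dots,t|d(t)$.
\end{itemize}
A standard Gaussian vector $\xi\in\R^p$ satisfies
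\[
\EE\big[\|\xi\|_2^2;\ \|\xi\|_2>a\big]\leqslant8\mathrm e^{-a^2/8}\,\EE\mathrm e^{\|\xi\|_2^2/4}=8\cdot2^{p/2}\mathrm e^{-a^2/8}.
\]
So the first operation removes expected squared norm at most $12sb\,\mathrm e^{-\eta^2D/128}\leqslant s$. For the second, we use $4^k\geqslant k+1$ and the fact that $q$ and $b2^{D/2}$ are at most $\theta^{-D}$. It removes at most
\[
\sum_{k\geqslant0}sbq^k\cdot16\cdot2^{D/2}\theta^{2D(k+1)}\leqslant16s\sum_{k\geqslant0}\theta^{D(k+1)}\leqslant s .
\]
The third operation affects at most $s+(D+2)(s+W)$ fixed coordinates. Therefore
\begin{align}\label{eq:trim}
\EE\|g-z\|_2^2\leqslant3s+(D+2)(s+W).
\end{align}
After trimming, every leaf $t'$ satisfies
\begin{align}\label{eq:background}
|F_z(t')|\leqslant\frac\Lambda4+2\tau R\sum_{k\geqslant0}(2\tau)^k\leqslant\frac\Lambda2 .
\end{align}

\subsubsection{Step 2: Planting Peaks}
Given signs $(\varepsilon_t)_{t\in T}$, we construct $y$ such that
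\begin{gather}
F_y(t)=\varepsilon_t\Lambda\quad(t\in T),\qquad|F_y(t')|\leqslant(1-\gamma)\Lambda\quad(t'\notin T),\label{eq:peaks}\\
\|y-z\|_2^2\leqslant10\eta^2sD+DW.\label{eq:cost}
\end{gather}
Fix $t\in T$ and write $d=d(t)$. For leaves $t'$ below $t|d$, we have $F_z(t')=\tau^{d+1}N(t')$, where
\[
N(t')=\sum_{k>d}\tau^{k-d}z_{t'|k}(u_k(t')).
\]
Define the slope of this noise at $t$ by
\[
p=\sum_{k>d}(\tau/\theta)^{k-d}\,\nabla z_{t|k}(u_k(t)).
\]
Summing geometric series gives $|N(t)|\leqslant4\cdot2^d\omega R$ and $\|p\|_2\leqslant6\cdot2^d\omega R$. With $\Delta=u_d(t')-u_d(t)$, we claim that
\begin{align}\label{eq:taylor}
|N(t')-N(t)-\langle p,\Delta\rangle|\leqslant\tfrac12\,2^d\Lambda\|\Delta\|_2^2 .
\end{align}

To see this, let $t'\neq t$ and let $k_0\geqslant d$ be the level of their deepest common ancestor. Put $\Delta_k=\theta^{d-k}\Delta$. Level $k>d$ contributes $\tau^{k-d}$ times
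\[
z_{t'|k}(u_k(t'))-z_{t|k}(u_k(t))-\langle\nabla z_{t|k}(u_k(t)),\Delta_k\rangle .
\]
If $k\leqslant k_0$, the two polynomials coincide, and $\Delta_k=u_k(t')-u_k(t)$ by \eqref{eq:geometry}. The expression is then a quadratic Taylor remainder, of modulus at most $2^kR\|\Delta_k\|_2^2$. If $k>k_0$, then $\|\Delta_k\|_2\geqslant1$ by \eqref{eq:geometry}. The modulus is then at most $2^kR(4+3\|\Delta_k\|_2)\leqslant7\cdot2^kR\|\Delta_k\|_2^2$. So the left side of \eqref{eq:taylor} is at most
\[
7\cdot2^dR\|\Delta\|_2^2\sum_{k>d}\omega^{k-d}\leqslant14\cdot2^d\omega R\|\Delta\|_2^2,
\]
which proves the claim.

Now replace the block at $t|d$, which is zero in $z$, by the polynomial
\[
P(u)=-N(t)-\langle p,u-u_d(t)\rangle-\varepsilon_t2^d\Lambda\|u-u_d(t)\|_2^2 .
\]
Its coefficient norm is at most $|N(t)|+2\|p\|_2+\sqrt6\cdot2^d\Lambda\leqslant3\cdot2^d\Lambda$. Then raise the peak to its full height:
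\begin{itemize}
\item If $d=0$, set the root scalar to $\varepsilon_t\Lambda$. The total squared change for $t$ is at most $10\Lambda^2$.
\item If $d\geqslant1$, add $\varepsilon_t\Lambda\tau^{-d-1}$ to the constant term of $P$. Since $3\cdot2^d\leqslant\tau^{-d-1}$, the total squared change is at most $4\Lambda^2\tau^{-2d-2}\leqslant D\tau^{-2d-2}$.
\end{itemize}
These changes affect only the leaves below $t|d$, and those subtrees are disjoint for different $t\in T$. Making them for every $t\in T$ produces $y$ and proves \eqref{eq:cost}.

By \eqref{eq:taylor}, for every $t'$ below $t|d$ there is $a\in[\frac12,\frac32]$ with
\[
\varepsilon_tF_y(t')/\Lambda=1-a\,2^d\tau^{d+1}\|\Delta\|_2^2 .
\]
This equals $1$ at $t'=t$. For $t'\neq t$ we have $\theta^{H-d}\leqslant\|\Delta\|_2\leqslant2$. The subtracted term is therefore at least $\frac12\tau^{d+1}\theta^{2(H-d)}\geqslant\gamma$ and at most $6\tau\leqslant1$. Outside these subtrees $F_y=F_z$, and \eqref{eq:background} applies. This proves \eqref{eq:peaks}.

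\subsubsection{Step 3: The Gaussian Projection}
Assume $W\leqslant\eta^2s$. Consider the closed cone
\[
\mathcal C=\{h:\|h_T\|_1\geqslant(1-\gamma)\|h_{T^c}\|_1\}.
\]
The matrix $\Phi$ is injective, since each leaf has its own constant coefficient. So the set $\mathcal T$ of unit vectors in $\Phi\mathcal C$ is closed.

Given $h\in\mathcal C$ with $\|\Phi h\|_2=1$, apply Step 2 with signs such that $\varepsilon_th_t=-|h_t|$. By \eqref{eq:peaks},
\[
\langle y,\Phi h\rangle\leqslant\Lambda\big((1-\gamma)\|h_{T^c}\|_1-\|h_T\|_1\big)\leqslant0 .
\]
Hence $\langle g,\Phi h\rangle\leqslant\|g-y\|_2\leqslant\|g-z\|_2+\eta\sqrt{11sD}$, by \eqref{eq:cost}. The right side does not depend on $h$. For large $D$, \eqref{eq:trim} gives $\EE\|g-z\|_2\leqslant(1+\eta/2)\sqrt{sD}$. So the width of $\mathcal T$ is at most $(1+4\eta)\sqrt{sD}$.

The assumption on $n$ gives $\sqrt{n-1}\geqslant(1+5\eta)\sqrt{sD}$ for large $D$. By Gordon's theorem, $\ker(G\Phi)\cap\mathcal C=\{0\}$ except with probability $\mathrm e^{-\eta^2sD/2}$. On this event, $G\Phi$ has margin $\gamma$ on $T$.

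\subsubsection{Step 4: Crowding}
Draw the leaves of $T$ one at a time. For $0\leqslant k<H$, let $M_k$ count the draws that land below an already visited node of level $k$. Given the past, a draw does so with probability at most $1/(bq^k)$: there are $sbq^k$ nodes of equal size, fewer than $s$ are visited, and only visited nodes have lost leaves. Therefore
\[
\PP[M_k\geqslant j]\leqslant\binom sj(bq^k)^{-j}\leqslant\Big(\frac{\mathrm es}{jbq^k}\Big)^j .
\]
A leaf with $d(t)=k+1$ shares its level-$k$ ancestor with another leaf of $T$. There are at most $2M_k$ such leaves.

Put $K=2\tau^{-2}$, $\alpha=\eta^2\tau^4/4$ and $j_k=\lceil\alpha sK^{-k}\rceil$. If $M_k<j_k$ for every $k$, then
\[
W\leqslant\sum_{k<H}2\alpha sK^{-k}\tau^{-2k-4}\leqslant\eta^2s .
\]
Let $c_1=\eta^2/400$. We have $K\leqslant\theta^{-(4+3\eta)}$ and $(\frac14-\eta)(4+3\eta)\leqslant1-3\eta$. So for large $D$,
\[
\frac{\mathrm e}{\alpha b}\leqslant\mathrm e^{-c_1D},\qquad\frac Kq\leqslant\theta^{(1-2\eta)D}\leqslant\tfrac12K^{-(1/4-\eta)D}.
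\]
It follows that
\[
\PP[M_k\geqslant j_k]\leqslant2^{-k}\mathrm e^{-DE_k},\qquad E_k=c_1j_k+\big(\tfrac14-\eta\big)k\ln K .
\]
Together with Step 3, the failure probability is at most $3\mathrm e^{-DE'}$, where $E'$ is the minimum of $\eta^2s/2$ and all the $E_k$.

We bound $E_k$ in two ways. First, $k<L/\ln q$ and $\frac{4+3\eta}{1-\eta}\leqslant5$, so $K^{-k}\geqslant(s/m)^{5/D}$. Hence
\[
E_k\geqslant c_1\max\{1,\alpha s(s/m)^{5/D}\}.
\]
Second, $k\ln K\geqslant\ln s-\ln(j_k/\alpha)$, and $c_1j-\frac14\ln(j/\alpha)$ is bounded below for $j\geqslant1$. Hence $E_k\geqslant(\frac14-\eta)\ln s-O(1)$. The number $\eta^2s/2$ obeys bounds of both forms. For large $D$, the factor $3$ is absorbed by adjusting $c$ and $C$.\qed

\subsection{Proof of Theorem~\ref{thm:cancel}}

The claim is trivial in dimension zero. Otherwise, normalise Lebesgue measure so that a ball of radius $\alpha$ has volume $1$. Put $Z=X_1+\dots+X_r$ and
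\[
\pi(y)=\PP[\|y-Z\|<\alpha],\qquad\beta(y)=\mu\{x:\|y-x\|<r-1+\alpha\}.
\]
If $\|y-Z\|<\alpha$, then $\|y-X_i\|<r-1+\alpha$ for every $i$. Hence $\pi\leqslant\Gamma\beta^r$.

Let $U$ be uniform in the open ball of radius $\alpha$ about the origin, independently of everything else. Then $Z+U$ has density $\pi$, which is supported on a set of volume at most $(1+r/\alpha)^n$. The event $\|Z+U-X\|<r-1+\alpha$ implies the event in the theorem. Its probability is
\[
\int\pi\beta\geqslant\Gamma^{-1/r}\int\pi^{1+1/r}\geqslant\Gamma^{-1/r}(1+r/\alpha)^{-n/r},
\]
where the last step is H\"older's inequality together with $\int\pi=1$.\qed

\subsection{Proof of Theorem~\ref{thm:count}}

Margins depend only on the kernel. We may therefore assume that $A$ has rank $n$. We may also assume that $Q=\mathrm{conv}\{\pm Ae_i\}$ and $Q^\circ$ are each covered by $C_1^n$ unit balls, by Milman's theorem.

For each $S$ on which $A$ has margin $\gamma$, let $z_S=\frac1s\sum_{i\in S}Ae_i\in Q$. Let $f_S\in Q^\circ$ be given by \eqref{eq:cert} with all signs positive. For two such sets we have $\langle f_S,z_S-z_{S'}\rangle\geqslant\gamma|S'\setminus S|/s$, and the same holds with $S$ and $S'$ exchanged. Thus
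\[
\|(z_S+f_S)-(z_{S'}+f_{S'})\|_2^2\geqslant4\langle f_S-f_{S'},z_S-z_{S'}\rangle\geqslant8\gamma\,\frac{|S'\setminus S|}s .
\]
The points $z_S+f_S$ lie in $C_1^{2n}$ balls of radius $2$, and hence in $(5C_1^2/\sqrt{\eta\gamma})^n$ balls of radius $\sqrt{\eta\gamma}$. Two sets whose points lie in the same small ball satisfy $|S'\setminus S|\leqslant\eta s$. For fixed $S$, at most a fraction $2^s(s/m)^{(1-\eta)s}$ of all sets $S'$ of size $s$ do so. Therefore
\[
\tfrac12\leqslant\big(5C_1^2/\sqrt{\eta\gamma}\big)^n\,2^s(s/m)^{(1-\eta)s}.
\]
Taking logarithms gives the claim with $C_0=25C_1^4$.\qed

\subsection{Proof of Corollary~\ref{cor:poly}}

For the upper bound, take the polytope as the unit ball of a norm, and let $X_1,\dots,X_s$ be independent uniform vertices. Each $(s-1)$-dimensional face contains $s$ affinely independent vertices. They determine the face, and their sum has norm $s$. So the number of these faces is at most
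\[
\frac{N^s}{s!}\,\PP[\|X_1+\dots+X_s\|=s].
\]
Since $X_s$ and $-X_s$ have the same law, Theorem~\ref{thm:cancel} bounds this probability by $1-s^{-n/(s-1)}$.

For the lower bound, let $m=N/2$. By Theorem~\ref{thm:lift}, \eqref{eq:Elog} and averaging, some $(n-2)\times m$ matrix has a positive margin on at least a fraction $1-s^{-cn/s}$ of all supports. Append two rows whose columns are $m$ distinct points of an open unit semicircle. Then replace redundant rows, if there are any, so that the rank is $n$ and the row space only grows. The resulting matrix $A$ keeps all the margins, and the $N$ points $\pm Ae_i$ are distinct vertices of their convex hull.

If $A$ has a margin on $S$, its columns in $S$ are linearly independent by \eqref{eq:margin}. By \eqref{eq:cert}, each of the $2^s$ sign patterns on $S$ then gives a different face of dimension $s-1$.\qed

\section{Conclusion}

The random orthogonal projection, which is optimal for preserving norms, is far from optimal for basis pursuit. A multiscale lifting before the projection removes the dependence on the data dimension. The resulting matrices are optimal up to a constant factor at every confidence level, and optimal to leading order for stable recovery with a small margin.

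Two constants remain undetermined. One is the exponent in Theorem~\ref{thm:main}, which asymptotically lies between $\frac14$ and $1$. The other is the least ratio $n/s$ at which the failure probability tends to zero uniformly in $m$.

\end{document}
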